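\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,tcolorbox}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\ev}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\tcbset{boxrule=0.7pt,arc=0.6em,left=1mm,right=1mm}

\title{Bounding the Regret of Caching\\ With No Limit Theorems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short elementary proof of the regret lower bound for
online caching due to Paschos, Destounis, Vigneri and Iosifidis. We cover
arbitrary file utilities and obtain both of their constants, the Gaussian
one and the explicit one. The original argument passes through the
multivariate central limit theorem. We use instead a one-dimensional
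inequality: a Poisson variable can be coupled so that it never falls more
than $3/2$ below a Gaussian of the same mean and variance. This follows in
a few lines from $s\le e^{s-1}$. Since no limit is taken, the bound holds
at \emph{every horizon}, with a correction that does not grow with time.
Together with the standard analysis of \emph{Online Gradient Ascent}
(OGA), this gives a self-contained proof that the regret of hit ratio
maximization is $\Theta(\sqrt{CT})$ for cache size $C$ and horizon $T$.
\end{abstract}

\section{Introduction}

We consider how much utility a cache must lose because it cannot see future
requests. Paschos et al.\ \cite{PDVI} answered this question for long
horizons, and \emph{our aim is to derive their lower bound, at full
strength, from first principles}. The derivation shows that the Gaussian
expression in their theorem is more than a limit: up to a fixed offset, it
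bounds the regret from the first slot onward.

\subsection{Background and Related Work}

In \cite{PDVI}, a cache holding $C$ out of $N$ files competes over $T$
slots with the best fixed configuration. Gradient ascent \cite{Zinkevich}
keeps the loss, or \emph{regret}, at $O(\sqrt{CT})$. The central result
\cite[Theorem~1]{PDVI} is the converse. It states that every policy
asymptotically loses at least $G\sqrt T$, where $G$ is an expected sum of
Gaussian order statistics, and it bounds $G$ from below in closed form. The
proof, which reappears in \cite{PDI,PIC}, computes the covariance of the
weighted requests and applies the multivariate central limit theorem and
the continuous mapping theorem. It then passes to expectations, a step that
implicitly uses uniform integrability, and ends with Clark's formula for
the maximum of two correlated Gaussians.

Bhattacharjee, Banerjee and Sinha \cite{BBS} avoid the limit when all files
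have utility one. They spread the requests over $2C$ files, pair these
files, and estimate the load of each pair's winner through the formulas of
de~Moivre and Stirling. The outcome is $\sqrt{CT/2\pi}-O(1/\sqrt T)$ for
fixed $C$. This result covers neither unequal utilities nor the constant
$G$. For the related problem of expert advice, Orabona and P\'al \cite{OP}
obtain finite-horizon bounds from binomial tail estimates and Stirling's
formula. \emph{We show that the whole theorem of \cite{PDVI} needs neither
limit theorems nor estimates of binomial coefficients.}

\subsection{Methodology and Contributions}

The utility of the best fixed cache increases with each request count.
Hence we need not approximate the counts by Gaussians; it is enough to
\emph{bound them from below} by Gaussians. If the total number of requests
is Poisson, the counts are independent and this can be done one file at a
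time. The approach gives the following:
\begin{itemize}
\item \emph{Elementary proof}: both parts of \cite[Theorem~1]{PDVI} follow
from a symmetry argument and one scalar lemma, each proved here in full.
\item \emph{Every horizon}: for arbitrary utilities, the regret is at least
$G\sqrt T$ minus an explicit constant.
\end{itemize}

Several ingredients are borrowed. The request distribution and the pairing
of files come from \cite{PDVI}, and the restriction to $2C$ files in
Corollary~\ref{cor:hit} from \cite{BBS}. Poissonization is a textbook
device \cite{MU}. Lemma~\ref{lem:dom} is a slightly weaker form of an
inequality of Bohman \cite{Bohman} (see \cite{Slud} for binomial
analogues), and we prove it by the usual likelihood ratio method \cite{SS}.
Decorrelating a Gaussian vector by a common shift is also standard, and
Michelen \cite{Michelen} likewise expresses a limiting maximum load through
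independent Gaussians. Our contribution is the proof obtained by combining
these tools, and the finite-horizon bound that it yields.

\section{System Model}

We use the single-cache model of \cite{PDVI}. There are $N$ files with
utilities $w^1,\dots,w^N>0$, and the cache size is an integer $1\le C<N$.
A configuration is a point of
\[
\Yc=\Big\{y\in[0,1]^N:\ \sum_{n=1}^N y^n\le C\Big\}.
\]
In slot $t$ one file is requested, and we write $x_t=\ev_n$, the $n$-th
unit vector, if it is file $n$. Configuration $y$ then earns
$f_t(y)=\sum_n w^nx_t^ny^n$.

\begin{definition}[Caching Policy]
A policy $\sigma$ chooses $y_t\in\Yc$ as a function of $x_1,\dots,x_{t-1}$
and of its private randomness. It may know the horizon $T$.
\end{definition}

Let $y^*$ maximize $\sum_{t=1}^Tf_t$ over $\Yc$. The regret of $\sigma$ is
\[
R_T(\sigma)=\max_{P}\ \E\Big[\sum_{t=1}^Tf_t(y^*)-\sum_{t=1}^Tf_t(y_t)\Big],
\]
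where $P$ ranges over the laws of $(x_1,\dots,x_T)$.

For $v\in\mathbb R^N$, let $g(v)$ be the sum of its $C$ largest entries.
We denote the entrywise product by $\odot$ and the all-ones vector by
$\one$, and we put
\[
\mu=\Big(\sum_{n=1}^N 1/w^n\Big)^{-1},\qquad W=g(w).
\]

\section{Regret Lower Bound}

The bound of \cite{PDVI} involves two constants. Let $Z$ be a centered
Gaussian vector with covariance
$\mu\,\mathrm{diag}(w)-\mu^2\one\one^{\top}$, and let $Z_{(i)}$ be its
$i$-th largest entry. The first constant is
\[
G=\sum_{i=1}^C\E\,Z_{(i)}=\E\,g(Z).
\]
The second, defined for $C\le N/2$, is
\[
B=\sqrt{\frac{\mu}{2\pi}}\ \max_{\phi}\sum_{i=1}^C
\sqrt{w^{\phi(2i-1)}+w^{\phi(2i)}},
\]
where $\phi$ ranges over the permutations of the files.

\begin{tcolorbox}
\begin{theorem}[Regret Lower Bound]\label{th:main}
For every policy $\sigma$ and every $T\ge1$,
\begin{equation}\label{eq:main}
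R_T(\sigma)\ \ge\ G\Big(\sqrt T-\frac12\Big)-\frac32W.
\end{equation}
In particular, $\liminf_{T\to\infty}R_T(\sigma)/\sqrt T\ge G$.

If $C\le N/2$, then $G\ge B$. If $C<N/2$, then $G>B$, and hence
$R_T(\sigma)>B\sqrt T$ for all $T$ beyond a threshold independent of
$\sigma$.
\end{theorem}
\end{tcolorbox}

Equal utilities correspond to maximizing the hit ratio.

\begin{tcolorbox}
\begin{corollary}\label{cor:hit}
Let all utilities equal $w$, and let $\gamma=C/N$. If $C<N/2$, then for all
large $T$,
\begin{equation}\label{eq:gamma}
R_T(\sigma)>w\sqrt{\gamma/\pi}\,\sqrt{CT}.
\end{equation}
If $C\le N/2$, then for all $T\ge1$,
\begin{equation}\label{eq:free}
R_T(\sigma)\ge w\sqrt{\frac{C}{2\pi}}\Big(\sqrt T-\frac12\Big)-\frac32wC.
\end{equation}
\end{corollary}
\end{tcolorbox}

One point of interpretation precedes the proof. The first assertion of
\cite[Theorem~1]{PDVI} is written $R_T(\sigma)>G\sqrt T$ as $T\to\infty$.
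What is proved there is the $\liminf$ statement above. This is the reading
one must adopt, because the strict inequality can fail for arbitrarily
large $T$, as we show at the end of this section.

\begin{IEEEproof}[Proof of Theorem \ref{th:main}]
Let $x_1,x_2,\dots$ be an infinite i.i.d.\ sequence with
$\Prob(x_t=\ev_n)=\mu/w^n$. Any configuration $y$ that is independent of
$x_t$ satisfies
\begin{equation}\label{eq:flat}
\E f_t(y)=\mu\sum_n\E\,y^n\le C\mu,
\end{equation}
with equality when the cache is full. So $\sigma$ earns at most $C\mu$ per
slot in expectation.

\emph{Step 1: A Poisson number of requests.}
Let $\nu_k=x_1+\dots+x_k$ and $a_k=\E\,g(w\odot\nu_k)-kC\mu$. For $k\ge1$,
consider the fixed cache that holds the $C$ files with the largest
$w^n\nu_k^n$, ties broken by index. It earns $g(w\odot\nu_k)$ over the
first $k$ slots. By symmetry each of these slots contributes $C\mu+a_k/k$
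in expectation, and by \eqref{eq:flat} each later slot contributes $C\mu$.
Over slots $1,\dots,T$ the benchmark $y^*$ does at least as well, so
$R_T(\sigma)\ge\min(k,T)\,a_k/k$. Equivalently,
\[
a_k\le\max(1,k/T)\,R_T(\sigma).
\]
This also holds for $k=0$, since comparing with any deterministic full
cache gives $R_T(\sigma)\ge0$.

Now replace $k$ by an independent Poisson variable $K$ with mean $T$. We
have $\E\max(1,K/T)=1+\E|K-T|/(2T)$ and $\E|K-T|\le\sqrt T$, so
\begin{equation}\label{eq:pois}
\E\,g(w\odot\nu_K)-TC\mu\le\Big(1+\frac1{2\sqrt T}\Big)R_T(\sigma).
\end{equation}
The counts $\nu_K^n$ are independent Poisson variables with means
$\lambda_n=T\mu/w^n$. Indeed, they take values $m_n$ with sum $k$ with
probability
\[
\frac{e^{-T}T^k}{k!}\;k!\prod_n\frac{(\mu/w^n)^{m_n}}{m_n!}
=\prod_n\frac{e^{-\lambda_n}\lambda_n^{m_n}}{m_n!}.
\]

\emph{Step 2: A Gaussian below each count.}

\begin{lemma}\label{lem:dom}
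A Poisson variable $\nu$ with mean $\lambda>0$ and a standard Gaussian
$\xi$ can be coupled so that, almost surely,
\[
\nu\ge\lambda+\sqrt\lambda\,\xi-\tfrac32 .
\]
\end{lemma}

\begin{IEEEproof}
Let $h$ be the density of $Y=\lambda+\sqrt\lambda\,\xi-\frac12$. For
$u\ge k\ge0$, the inequality $e^{1-s}\le1/s$ ($s>0$) gives
\[
\frac{h(u+1)}{h(u)}=e^{1-(u+1)/\lambda}\le\frac{\lambda}{u+1}
\le\frac{\lambda}{k+1}.
\]
Put $q_k=\Prob(\lfloor Y\rfloor=k)$ and $p_k=\Prob(\nu=k)$. Multiplying by
$h(u)$ and integrating over $[k,k+1)$, we get
$q_{k+1}/q_k\le\lambda/(k+1)=p_{k+1}/p_k$. So $q_k/p_k$ is nonincreasing on
$k\ge0$.

Fix an integer $m\ge1$. If $q_m\le p_m$, then $q_k\le p_k$ for all
$k\ge m$. Otherwise $q_k\ge p_k$ for all $k<m$. In both cases, summing
gives $\Prob(\lfloor Y\rfloor\ge m)\le\Prob(\nu\ge m)$, and for $m\le0$
this is trivial. Generating $Y$ and $\nu$ as quantiles of the same uniform
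variable therefore gives $\nu\ge\lfloor Y\rfloor>Y-1$.
\end{IEEEproof}

Apply the lemma independently to each file and multiply by $w^n$. We obtain
independent Gaussians $X^n\sim\mathcal N(0,\mu w^n)$ with
\[
w^n\nu_K^n\ge T\mu+\sqrt T\,X^n-\tfrac32w^n .
\]
Summing over the $C$ files with the largest $X^n$ gives
\begin{equation}\label{eq:dom}
g(w\odot\nu_K)-TC\mu\ge\sqrt T\,g(X)-\tfrac32W .
\end{equation}

\emph{Step 3: The constants.}
Let $\zeta\sim\mathcal N(0,\mu^2)$ be independent of $Z$. Then
$Z+\zeta\one$ has covariance $\mu\,\mathrm{diag}(w)$, so it is distributed
as $X$. Since $g(Z+\zeta\one)=g(Z)+C\zeta$, we have $\E\,g(X)=G$. Also
$G\ge\E[X^1+\dots+X^C]=0$. Thus \eqref{eq:pois} and \eqref{eq:dom} yield
\[
R_T(\sigma)\ge\frac{G\sqrt T-\frac32W}{1+\frac1{2\sqrt T}}
\ge G\sqrt T\Big(1-\frac1{2\sqrt T}\Big)-\frac32W,
\]
which is \eqref{eq:main}.

Finally, let $C\le N/2$ and let $\phi$ attain the maximum in $B$. Keeping
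the larger entry of each pair, we have
\begin{equation}\label{eq:pairs}
g(X)\ge\sum_{i=1}^C\max\big(X^{\phi(2i-1)},X^{\phi(2i)}\big).
\end{equation}
For $m\ne n$, the difference $X^m-X^n$ is a centered Gaussian with variance
$\mu(w^m+w^n)$, so
\[
\E\max(X^m,X^n)=\frac{\E|X^m-X^n|}{2}=\sqrt{\frac{\mu(w^m+w^n)}{2\pi}}.
\]
Taking expectations in \eqref{eq:pairs} gives $G\ge B$. If $C<N/2$, then
with positive probability the unpaired entry $X^{\phi(N)}$ exceeds all the
others. On that event \eqref{eq:pairs} is strict, so $G>B$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:hit}]
Here $\mu=w/N$, $W=wC$ and $B=wC/\sqrt{\pi N}$, which gives
\eqref{eq:gamma}. For \eqref{eq:free}, request only the first $2C$ files.
The corresponding coordinates of $y_t$ form a policy for this smaller
library, with the same utility and the same benchmark. Now apply
\eqref{eq:main} and $G\ge B$ with $N=2C$.
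\end{IEEEproof}

\textbf{Sharpness.} The following example, due to Cover \cite{Cover}, is
not needed for the proof. Take $N=2$, $C=1$ and unit utilities, so that
$G=1/\sqrt{2\pi}$. Let $M=\max(\nu_T^1,\nu_T^2)$, and let
$M_t=\E[M\mid x_1,\dots,x_t]$ under i.i.d.\ uniform requests. Let $d_t^n$
be the value of $M_t-M_{t-1}$ when $x_t=\ev_n$. We have $d_t^1+d_t^2=0$,
and $|d_t^1-d_t^2|\le1$ because changing one request changes $M$ by at most
one. So $y_t^n=\frac12+d_t^n$ defines a policy, and it earns $T/2+M-M_0$ on
every sequence. For even $T$ its regret is
\[
M_0-\frac T2=\frac T2\binom{T}{T/2}2^{-T}<\sqrt{\frac T{2\pi}}=G\sqrt T,
\]
by Wallis' inequality. Hence the constant $G$ cannot be increased in
general, and \eqref{eq:main} is false without a correction term.

\section{Online Gradient Ascent}

For completeness we recall the matching upper bound
\cite[Theorem~2]{PDVI}. The argument is that of Zinkevich \cite{Zinkevich},
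and we claim no simplification of it. Let $L=\max_nw^n$ and let $D$ be the
Euclidean diameter of $\Yc$. Since $\|y-y'\|^2\le\sum_n|y^n-y'^n|\le2C$ on
$\Yc$, we have $D\le\sqrt{2C}$.

\begin{definition}[OGA]
Start from any $y_1\in\Yc$, and let $y_{t+1}$ be the point of $\Yc$ nearest
to $y_t+\eta\,w\odot x_t$.
\end{definition}

\begin{tcolorbox}
\begin{theorem}[Regret of OGA \cite{Zinkevich,PDVI}]\label{th:oga}
With $\eta=D/(L\sqrt T)$, we have $R_T(\mathrm{OGA})\le DL\sqrt T$.
\end{theorem}
\end{tcolorbox}

\begin{IEEEproof}
Projection onto the convex set $\Yc$ does not increase the distance to
$y^*$, so
\begin{multline*}
\|y_{t+1}-y^*\|^2\le\|y_t-y^*\|^2\\
-2\eta\big(f_t(y^*)-f_t(y_t)\big)+\eta^2L^2 .
\end{multline*}
Summing over $t$ bounds the regret on every request sequence by
$D^2/(2\eta)+\eta TL^2/2=DL\sqrt T$.
\end{IEEEproof}

Theorem~\ref{th:oga} and \eqref{eq:gamma} give \cite[Corollary~2]{PDVI}.
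With \eqref{eq:free} in place of \eqref{eq:gamma}, the range of $T$ becomes
explicit and, as in \cite{BBS}, the library size drops out.

\begin{tcolorbox}
\begin{corollary}[Regret of Online Caching]
If all utilities equal $w$, $C\le N/2$ and $T\ge64C$, then
\[
\tfrac16\,w\sqrt{CT}\le\inf_\sigma R_T(\sigma)\le\sqrt2\,w\sqrt{CT}.
\]
\end{corollary}
\end{tcolorbox}

\begin{IEEEproof}
The upper bound is Theorem~\ref{th:oga}. For the lower bound, insert
$\sqrt T-\frac12\ge\frac{15}{16}\sqrt T$ and $C\le\frac18\sqrt{CT}$ in
\eqref{eq:free}, and note that
$\frac{15}{16\sqrt{2\pi}}-\frac3{16}>\frac16$.
\end{IEEEproof}

\section{Conclusions}

The regret lower bound for a single cache reduces to a comparison between
one Poisson variable and one Gaussian. A Poisson number of requests makes
the files independent, each count lies above a shifted Gaussian, and the
best fixed cache inherits these inequalities. This recovers both constants
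of \cite{PDVI} for arbitrary utilities, and it turns their asymptotic
statement into a bound that holds at every horizon.

\end{document}
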